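\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}

\title{A short proof of the game-theoretic version of Oakes' example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin proved that a randomizing forecaster can be defeated in a betting
game if the values among which he randomizes stay a positive distance apart.

We give a short proof of this theorem. Skeptic places two opposite bets, one
against the forecast and one against the random number generator. The product
of his two accounts then tends to infinity, whatever the generator does. The
proof needs no law of large numbers and no mixture of strategies.
\end{abstract}

\section{Introduction}\label{intro}

In the game-theoretic approach to probability~\cite{ShV2001}, forecasts are
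tested by a gambler, Skeptic, who tries to become rich by betting against
them. Vovk and Shafer~\cite{VoS2005} proved that randomization lets a
forecaster withstand any such test. V'yugin~\cite[Theorem~2]{Vyu2008} proved
that this fails for forecasts of bounded precision.

His proof builds three infinite families of betting strategies and mixes them.
One family forces a law of large numbers on the random number generator. This
turns a bound on the expected calibration error into a bound on the realized
error, which the other two families turn into capital.

We show that the realized error need not be estimated at all. Skeptic uses one
bet in each of his two accounts, and the generator's move cancels, to first
order, from the product of the accounts. The hypothesis is unchanged, Skeptic
does not need to know the precision, and neither account can become negative.
The total capital is shown to tend to infinity, where the original statement
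asks only that it be unbounded.

Reality's strategy, the function $g_n$ used below, and the bet on its deviation
from its mean are taken from~\cite{Vyu2008}. So is the
estimate~(\ref{mean}), for which we give a shorter derivation. The device of
making a product of two capitals grow on every path appears in Vovk's work on
merging of opinions~\cite[Theorem~2]{Vov2007a}. Kumon and
Takemura~\cite{KuT2005} earlier removed mixtures, by a different strategy, from
the game-theoretic law of large numbers. The proof below relies on no result
from these papers.

Section~\ref{background} recalls Oakes' example and defines the level of
discreteness. Section~\ref{game} contains the game, the theorem and its proof,
followed by V'yugin's lower bound on the calibration error.

\section{Background}\label{background}

Let $\omega_1,\omega_2,\dots$ be binary outcomes, and let $p_n\in[0,1]$ be the
probability that a forecaster assigns to $\omega_n=1$. Calibration in the sense
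of Dawid~\cite{Daw82} asks that the errors $\omega_n-p_n$ average out over the
rounds on which $p_n$ lies in a given interval. Oakes~\cite{Oak85} observed
that no deterministic rule can guarantee this: it is enough to answer every
forecast below $1/2$ with $1$ and every other forecast with $0$.

Foster and Vohra~\cite{FoV98} overcame this obstacle by drawing $p_n$ at
random, and Kakade and Foster~\cite{KaF2004} showed that random rounding of a
deterministic forecast already gives approximate calibration. Lower bounds in
terms of the rounding step were found by V'yugin~\cite{Vyu2007,Vyu2008}.

A randomized forecast is a Borel probability measure $P_n$ on $[0,1]$. We write
$E_n[h]=\int h(p)\,P_n(dp)$. Suppose that each $P_n$ is concentrated on a
finite set $D_n$. Let $\Delta_n$ be the least distance between two distinct
points of $D_n$, with $\Delta_n=1$ if $D_n$ is a single point.
Following~\cite{Vyu2008}, we call
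\[
\Delta=\liminf_{n\to\infty}\Delta_n
\]
the {\it level of discreteness} of the forecasts. For instance, forecasts
rounded to $d$ decimal places have $\Delta\ge10^{-d}$.

\section{Game-theoretic randomized forecasting}\label{game}

The {\it modified Binary Forecasting Game II} of~\cite{Vyu2008} has four
players, each of whom sees all earlier moves. Skeptic holds two accounts, which
start at $\Q_0=\F_0=1$. Round $n=1,2,\dots$ runs as follows.

\begin{enumerate}
\item Skeptic chooses a function $S_n:[0,1]\to\mathbb R$.
\item Forecaster chooses a randomized forecast $P_n$.
\item Reality chooses $\omega_n\in\{0,1\}$.
\item Skeptic chooses a function $f_n:[0,1]\to\mathbb R$ with $E_n[f_n]\le0$.
\item Random Number Generator chooses $p_n\in[0,1]$.
\item The accounts become
\[
\Q_n=\Q_{n-1}+S_n(p_n)(\omega_n-p_n),\qquad \F_n=\F_{n-1}+f_n(p_n).
\]
\end{enumerate}

Skeptic's capital is $\K_n=\Q_n+\F_n$. He is required to keep it nonnegative
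against all moves of the other players, Reality included. Reality and Skeptic
win if $\K_n$ is unbounded. The strategy in~\cite{Vyu2008} also keeps each
account nonnegative separately, and we retain this property.

In the original game of Vovk and Shafer~\cite{VoS2005}, the move $f_n$ and the
account $\F_n$ belong to Forecaster, who can then ensure that $\Q_n$ is bounded
whenever $\F_n$ is. V'yugin's theorem goes in the opposite direction. We prove
it in the following form.

\begin{theorem}\label{main}
Reality and Skeptic have strategies with these properties.
\begin{enumerate}
\item[(i)] Skeptic's strategy keeps $\Q_n>0$ and $\F_n>0$ for all $n$, however
the other players move.
\item[(ii)] If both strategies are followed, then $\K_n\to\infty$ on every play
with $\Delta>0$.
\end{enumerate}
In particular, Reality and Skeptic defeat every strategy of Forecaster whose
level of discreteness is positive on each sequence of outcomes.
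\end{theorem}

\noindent{\it Proof}.
Put $s(p)=1$ for $p\le1/2$ and $s(p)=-1$ for $p>1/2$. Reality plays
\[
\omega_n=
\begin{cases}
1&\text{if }E_n[s]\ge0,\\
0&\text{otherwise.}
\end{cases}
\]
Let $g_n(p)=s(p)(\omega_n-p)$, $m_n=E_n[g_n]$ and $\epsilon_n=1/(4n)$. Skeptic
plays
\begin{equation}\label{bets}
S_n(p)=\epsilon_n\Q_{n-1}\,s(p),\qquad
f_n(p)=\epsilon_n\F_{n-1}\,\bigl(m_n-g_n(p)\bigr).
\end{equation}
Each move depends only on earlier moves, and $E_n[f_n]=0$. With
$x_n=g_n(p_n)$, the accounts satisfy
\begin{equation}\label{accounts}
\Q_n=\Q_{n-1}(1+\epsilon_nx_n),\qquad
\F_n=\F_{n-1}\bigl(1+\epsilon_n(m_n-x_n)\bigr).
\end{equation}
For any $P_n$, $\omega_n$ and $p_n$ we have $|x_n|\le1$ and $|m_n|\le1$, so
both factors are at least $1/2$. This proves (i).

Now let Reality follow her strategy. We claim that
\begin{equation}\label{mean}
m_n\ge\Delta_n/2.
\end{equation}
If $s$ is constant on $D_n$, then $g_n\ge1/2$ on $D_n$, and the claim holds.
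Otherwise let $c$ be the midpoint of the two neighbouring points of $D_n$
between which $s$ changes sign. Then $s(p)(c-p)\ge\Delta_n/2$ for all
$p\in D_n$, and Reality's choice gives $(\omega_n-c)E_n[s]\ge0$. Hence
\[
m_n=(\omega_n-c)E_n[s]+E_n[s(p)(c-p)]\ge\Delta_n/2.
\]

Finally, multiply the two equations in~(\ref{accounts}):
\begin{equation}\label{product}
\frac{\Q_n\F_n}{\Q_{n-1}\F_{n-1}}
=1+\epsilon_nm_n+\epsilon_n^2x_n(m_n-x_n)
\ge1+\epsilon_n\Bigl(\frac{\Delta_n}{2}-2\epsilon_n\Bigr).
\end{equation}
If $\Delta>0$, the right-hand side is at least $1+\Delta/(16n)$ for all large
$n$. Since the harmonic series diverges, $\Q_n\F_n\to\infty$. Therefore
$\K_n\ge2\sqrt{\Q_n\F_n}\to\infty$. $\triangle$

\medskip

This completes the proof of the theorem. We add two remarks on the size of the
stakes.

First, the rules as stated constrain only the total capital. If we ask for no
more than that, the cancellation can be made exact. Replace~(\ref{bets}) by
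$S_n=\K_{n-1}s$ and $f_n=\K_{n-1}(m_n-g_n)$. Then
\[
\K_n=\K_{n-1}(1+m_n)
\]
for every $p_n$. This capital is never negative, since $m_n\ge-1$. When Reality
follows her strategy, (\ref{mean}) gives
$\K_n\ge2\prod_{j\le n}(1+\Delta_j/2)$, so even the weaker hypothesis
$\sum_n\Delta_n=\infty$ is enough for a win.

Second, the proof in~\cite{Vyu2008} gives an exponential rate of growth when
$\F_n$ is bounded, although the theorem there does not state one. Such a rate
also follows from~(\ref{product}), which holds for any
$\epsilon_n\in(0,1/4]$. A constant stake $\epsilon\in[\Delta/16,\Delta/8]$
yields
\[
\liminf_{n\to\infty}\frac{\ln\K_n}{n}\ge
\frac12\ln\Bigl(1+\frac{\Delta^2}{64}\Bigr).
\]
To obtain this rate without knowing $\Delta$, Skeptic can average the
strategies with stakes $2^{-k-1}$, $k\ge1$, using weights $2^{-k}$, in the
manner of~\cite{ShV2001,Vyu2008}.

We end by recovering the calibration bound of~\cite[Corollary~1]{Vyu2008} from
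the strategy~(\ref{bets}) with $\epsilon_n=1/(4n)$. Let
\[
\vartheta_{n,1}=\sum_{j\le n:\ p_j>1/2}(\omega_j-p_j),\qquad
\vartheta_{n,2}=\sum_{j\le n:\ p_j\le1/2}(\omega_j-p_j).
\]
As in the derivation in~\cite{Vyu2008}, we assume that the generator passes
Skeptic's test, meaning that $\F_n$ is bounded. Some such assumption is needed,
since the generator could otherwise choose $p_n=\omega_n$. It holds almost
surely when each $p_n$ is drawn from $P_n$, because $\F_n$ is then a positive
martingale.

\begin{corollary}
Let Reality and Skeptic play as in the proof of Theorem~\ref{main}. If
$\Delta>0$ and $\F_n$ is bounded, then for at least one $i\in\{1,2\}$
\[
\limsup_{n\to\infty}\frac{|\vartheta_{n,i}|}{n}\ge\frac{\Delta}{4}.
\]
\end{corollary}

\noindent{\it Proof}.
Suppose that the inequality fails for both values of $i$, and put
$Y_n=\sum_{j\le n}(m_j-x_j)$. Since
$\sum_{j\le n}x_j=\vartheta_{n,2}-\vartheta_{n,1}$, it follows
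from~(\ref{mean}) that $\liminf_nY_n/n>0$. Apply the inequality
$\ln(1+r)\ge r-r^2$, valid for $|r|\le1/2$, to~(\ref{accounts}) and sum by
parts:
\[
4\ln\F_n\ge\sum_{j=1}^n\frac{m_j-x_j}{j}-\sum_{j=1}^n\frac1{j^2}
\ge\frac{Y_n}{n}+\sum_{j=1}^{n-1}\frac{Y_j}{j(j+1)}-2.
\]
The right-hand side tends to infinity, which contradicts the boundedness of
$\F_n$. $\triangle$

\end{document}
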